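\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\col}{\operatorname{col}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ee}{\mathrm{e}}

\title{The tracking theorem of Hu and Hu:\\
a necessary correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu and Hu proposed a nonlinear filter for tracking a target with mobile
sensors and stated that its error is exponentially bounded in mean square.
We show that their hypotheses do not imply this bound for all time. Under
the same hypotheses, we give a short proof that it holds until the position
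error leaves the region where the linearization remainder is assumed to be
controlled. The proof also gives the bound for all time if the remainder is
bounded in mean square. This condition is necessary for Lipschitz
measurements, and Euclidean range sensors meet it if their distances to the
target are bounded in mean square.
\end{abstract}

\section{Introduction}

A network of range sensors observes a moving target through nonlinear and
noisy measurements, and filters for such measurements seldom come with a
proof of stability. Continuing their work in \citet{hu08}, \citet{hu10}
designed a filter whose linearized error dynamics has constant coefficients
however the sensors move. Their main theorem states that the estimation
error is exponentially bounded in mean square for all time. We refer
throughout to the arXiv version of their paper.

Their proof, the only one we know of, follows the analysis of the extended
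Kalman filter by \citet{reif}. It transforms the error equation, computes
the differential generator of a quadratic form, absorbs the nonlinear term
on a small ball, and invokes a stochastic Lyapunov lemma going back to
\citet{zakai}. The last step has a gap: the lemma needs the generator
inequality everywhere, whereas it is obtained only on the ball, which the
error may leave. \citet{karvonen} discuss related difficulties with
hypotheses that confine a noisy trajectory. They, and earlier
\citet{delmoral}, prove time-uniform bounds under global contraction
conditions, but for linear measurements.

This paper makes two contributions. The first is to show that the gap cannot
be filled. \emph{Read literally, the theorem is false}, even with zero
initial error and arbitrarily small noise (Proposition~\ref{counter}), so we
do not prove it in that form. The second is a short proof of the corrected
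statement (Theorem~\ref{main}). Under the original hypotheses and at every
noise level, the bound holds up to the first time the position error leaves
the region covered by the Taylor remainder hypothesis. It holds for all time
if the remainder is bounded in mean square. For Lipschitz measurements,
Euclidean ranges included, this covers every case in which the original
conclusion is true.

The idea is to treat the remainder as a bounded input to a stable linear
system, which leaves nothing to absorb. The stochastic part of the proof
then consists of the variation of constants formula and the It\^o isometry.
This viewpoint is classical for perturbed differential equations
\citep{khalil}, as is the use of exit times in stochastic stability
\citep{kushner}. The quadratic form that we use for the linear system is
that of \citet{hu10}, written as a sum of squares.

Section~\ref{formulation} describes the model. Section~\ref{filter} recalls
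the filter and proves the theorem. Section~\ref{deploy} exhibits two sensor
deployments for which the uncorrected statement fails.

As for notation, $\|\cdot\|$ is the Euclidean norm of a vector or the
spectral norm of a matrix, $\col(\cdot)$ stacks its arguments, and
$E[X;\mathcal A]$ is the expectation of $X$ times the indicator of the event
$\mathcal A$. We set $\inf\emptyset=\infty$.

\section{Problem formulation}\label{formulation}

We write the model of \citet{hu10} in It\^o form. The target has position
$x\in\mathbb R^n$ and velocity $v\in\mathbb R^n$, and its acceleration is
the output of an exogenous system with state $\zeta\in\mathbb R^m$. With
$z=\col(x,v,\zeta)$,
\begin{equation}\label{target}
dz=\bar Az\,dt+\bar B\Psi^{1/2}dW_1,\qquad
\bar A=\begin{pmatrix}0&I&0\\0&0&D\\0&0&\Gamma\end{pmatrix},\quad
\bar B=\begin{pmatrix}0\\0\\F\end{pmatrix}.
\end{equation}
There are $N$ scalar sensors at positions $s=\col(s_1,\dots,s_N)$, and their
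integrated output obeys
\begin{equation}\label{meas}
dY=\phi(x,s)\,dt+\Omega^{1/2}dW_2 .
\end{equation}
Here $W_1,W_2$ are independent standard Brownian motions and $\Psi,\Omega$
are the noise covariances. The Jacobian $\partial\phi/\partial x$ is denoted
by $C$. The main example is the Euclidean range $\phi_i=\|x-s_i\|$, whose
Jacobian exists for $x\ne s_i$.

The sensor motion $s(t)$ may be any continuous adapted process, and initial
values are deterministic. As is implicit in the original statement, the
closed loop is taken to have a continuous adapted solution for all $t\ge0$.

The first hypothesis of \citet{hu10} serves to design the gain. Our proof
does not use it, but the counterexamples must satisfy it.

\begin{assum}\label{obs}
The pair $(\Gamma,D)$ is observable. The system $\dot x=v$, $\dot v=u$ with
output $Cx$, for frozen $C$, is observable and has no transmission zero at
an eigenvalue of $\Gamma$.
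\end{assum}

\section{The filter and its analysis}\label{filter}

We first recall the filter, in a notation that shortens the algebra, and
then bound its error. All assumptions in this section are those of
\citet{hu10}.

\subsection{The tracking filter}

Choose $G\in\mathbb R^{m\times n}$ and put $S=\Gamma-GD$ and $L=DG$.

\begin{assum}\label{gain}
There are $\varpi>1$ and symmetric positive definite matrices
$P_1,Q_1,P_\zeta,Q_\zeta$ with
\begin{gather*}
P_\zeta S+S^TP_\zeta=-Q_\zeta,\qquad P_\zeta SG+\varpi D^TP_1=0,\\
P_1(L-\varpi^{-1}I)+(L-\varpi^{-1}I)^TP_1=-Q_1 .
\end{gather*}
\end{assum}

Let $\langle\cdot,\cdot\rangle$ be the inner product defined by $P_1$ on
positions and velocities, and by $P_\zeta$ on exogenous states. The adjoints
of $L$ and $D$ are then $L^*=P_1^{-1}L^TP_1$ and $D^*=P_\zeta^{-1}D^TP_1$,
and the second relation reads $SG=-\varpi D^*$. Fix
$\alpha>\varpi/(\varpi-1)$ and let $M=\col(M_1,M_2,M_3)$, where
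\[
M_1=(\alpha-1)I-\frac{L^*}{\varpi-1},\qquad
M_2=\frac{\alpha}{\varpi}I-\frac{L^*}{\varpi-1},\qquad
M_3=GM_2-D^* .
\]
The filter for $\hat z=\col(\hat x,\hat v,\hat\zeta)$ is
\begin{equation}\label{filt}
d\hat z=\bar A\hat z\,dt+H\bigl(dY-\phi(\hat x,s)\,dt\bigr),\qquad
H=MJ^{-1}C^T,\quad J=C^TC,
\end{equation}
where $C$ is evaluated at $(\hat x,s)$ from now on.

\subsection{Stability analysis}

Let $e=z-\hat z=\col(e_x,e_v,e_\zeta)$ be the error and
$\Delta=\phi(x,s)-\phi(\hat x,s)-Ce_x$ the Taylor remainder. Since $HC=M$,
\begin{equation}\label{err}
de=(\hat Ae-H\Delta)\,dt+dU,\qquad
dU=\bar B\Psi^{1/2}dW_1-H\Omega^{1/2}dW_2,
\end{equation}
where $U(0)=0$ and $\hat A=\bar A-(M\;\;0\;\;0)$ is constant.

\begin{assum}\label{taylor}
For some $\delta,\chi>0$, we have $\|\Delta\|\le\chi\|e_x\|^2$ whenever
$\|e_x\|\le\delta$.
\end{assum}

\begin{assum}\label{jac}
For some $\gamma>0$, we have $\lambda_{\min}(J)\ge\gamma$ at all times.
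\end{assum}

As $HH^T=MJ^{-1}M^T$, Assumption~\ref{jac} gives
$\|H\|\le h:=\|M\|/\sqrt\gamma$. The squared Frobenius norm of the diffusion
coefficient of $U$ is therefore at most
$\sigma^2:=\tr(F\Psi F^T)+h^2\tr\Omega$.

\begin{defn}\label{track}
The filter \emph{tracks the target up to} a random time $\tau$ if there are
$a_1,a_2,a_3>0$ with
\[
E\bigl[\|e(t)\|^2;\,t<\tau\bigr]\le a_1\|e(0)\|^2\ee^{-a_2t}+a_3
\qquad\text{for all }t\ge0 .
\]
It \emph{tracks the target} if this holds with $\tau=\infty$.
\end{defn}

The case $\tau=\infty$ is the definition of \citet{hu10}. They write
$\|e(0)\|$ without the square, which for a given initial state only changes
$a_1$. Their theorem asserts that Assumptions~\ref{obs}--\ref{jac} imply
tracking. To state the corrected version, put
$\tau_r=\inf\{t\ge0:\|e_x(t)\|>r\}$.

\begin{thm}\label{main}
Let Assumptions~\ref{gain} and~\ref{jac} hold for the system
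\eqref{target}--\eqref{filt}.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{taylor}, the filter tracks the target up to
$\tau_\delta$, with constants that do not depend on the initial state.
\item[(b)] If $\sup_tE\|\Delta(t)\|^2<\infty$, the filter tracks the target.
The converse holds when $\phi$ is globally Lipschitz in $x$, uniformly in $s$.
\item[(c)] If $\phi_i=\|x-s_i\|$ and $\sup_tE\|x(t)-s_i(t)\|^2<\infty$ for
each $i$, the filter tracks the target.
\end{enumerate}
\end{thm}

\begin{proof}
Consider first the linear equation $\dot e=\hat Ae$, in the coordinates
$a=e_x$, $b=e_v$, $c=e_\zeta-Ge_v$. It reads $\dot a=b-M_1a$,
$\dot b=Lb+Dc-M_2a$, $\dot c=S(c+Gb)+D^*a$. We have $SG=-\varpi D^*$,
$\varpi M_2-M_1=I-L^*$, and $M_1-M_2=\kappa I$ with
$\kappa=\alpha-1-\alpha/\varpi>0$. Hence
\begin{align*}
\dot a-\dot b&=-\kappa a+(I-L)b-Dc,\\
\varpi\dot b-\dot a&=-(I-L^*)a+(\varpi L-I)b+\varpi Dc,\\
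\dot c&=D^*a-\varpi D^*b+Sc .
\end{align*}
Take the inner products of these lines with $2a$, $2b$, $2c$ and add. The
left side is the derivative of
$V=\langle a-b,a-b\rangle+(\varpi-1)\langle b,b\rangle+\langle c,c\rangle$.
On the right the mixed terms cancel in adjoint pairs, leaving
\[
\dot V=-2\kappa\,a^TP_1a-\varpi\,b^TQ_1b-c^TQ_\zeta c .
\]
Both $V$ and $-\dot V$ are positive definite forms in $e$. So
$\Phi(t)=\exp(\hat At)$ satisfies $\|\Phi(t)\|\le K\ee^{-\lambda t}$ for
$t\ge0$, with some $K\ge1$ and $\lambda>0$.

Now apply variation of constants to \eqref{err}:
\begin{equation}\label{voc}
e(t)=\Phi(t)e(0)-\int_0^t\Phi(t-u)H\Delta\,du+Z(t),\qquad
Z(t)=\int_0^t\Phi(t-u)\,dU(u).
\end{equation}
The It\^o isometry gives $E\|Z(t)\|^2\le K^2\sigma^2/(2\lambda)$. For a
random time $\tau$ write $[X]_t=E[\|X(t)\|^2;\,t<\tau]^{1/2}$. Since
$t<\tau$ implies $u<\tau$ for $u\le t$, Minkowski's inequality yields
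\begin{equation}\label{key}
[e]_t\le K\ee^{-\lambda t}\|e(0)\|
+Kh\int_0^t\ee^{-\lambda(t-u)}[\Delta]_u\,du+\frac{K\sigma}{\sqrt{2\lambda}} .
\end{equation}
Thus, if $[\Delta]_u\le\rho$ for all $u$ and some $\rho>0$, the filter
tracks up to $\tau$ with
\[
a_1=2K^2,\qquad a_2=2\lambda,\qquad
a_3=2K^2\Bigl(\frac{h\rho}{\lambda}+\frac{\sigma}{\sqrt{2\lambda}}\Bigr)^2 .
\]

For (a), take $\tau=\tau_\delta$ and $\rho=\chi\delta^2$. For (b), take
$\tau=\infty$; the converse follows from $\|\Delta\|\le2\ell\|e\|$, where
$\ell$ is the Lipschitz constant. For (c), the $i$th row of $C$ is $q_i^T$,
where $q_i=(\hat x-s_i)/\|\hat x-s_i\|$. Since
$\|\hat x-s_i\|=q_i^T(\hat x-s_i)$,
\[
\Delta_i=\|x-s_i\|-q_i^T(x-s_i)\in\bigl[\,0,\;2\|x-s_i\|\,\bigr],
\]
and (b) applies.
\end{proof}

\begin{rem}
The original argument tacitly uses Assumption~\ref{taylor} along the whole
trajectory. If one grants this, that is, if $\tau_\delta=\infty$, then (a)
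is exactly the original conclusion. Part (a) needs no smallness of $\chi$,
of $\delta$, of the noise, or of the errors $e_v$ and $e_\zeta$.
\end{rem}

\begin{rem}
The hypothesis of (c) is a mean-square form of the requirement that the
target stay within sensing range. Like Assumption~\ref{jac}, it is a
condition on the closed loop, and we do not claim that a particular
formation control enforces it. The expression $q_i^T(x-s_i)$ for the
linearized range is familiar from source localization \citep{beck}.
\end{rem}

The theorem is now proved. In the computation of \citet{hu10}, the constant
$a_3$ comes from the noise terms alone. The next result recovers this
feature on a smaller region. It also shows that an early exit is unlikely
when the noise and the initial error are small.

\begin{cor}\label{small}
Let Assumptions~\ref{gain}--\ref{jac} hold, and let
$0<r\le\min\{\delta,\lambda/(2Kh\chi)\}$. Then
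\begin{equation}\label{fine}
E\bigl[\|e(t)\|^2;\,t<\tau_r\bigr]^{1/2}
\le K\ee^{-\lambda t/2}\|e(0)\|+K\sigma\sqrt{2/\lambda}\qquad(t\ge0).
\end{equation}
If also $K\|e(0)\|\le r/4$, then with $K_1=1+K\|\hat A\|/\lambda$,
\[
\Pr(\tau_r\le T)\le16K_1^2\sigma^2T/r^2\qquad(T\ge0).
\]
In particular, for such initial errors and $\sigma=0$, the error tends to
zero exponentially.
\end{cor}

\begin{proof}
With $\tau=\tau_r$ we have $Kh[\Delta]_u\le\frac\lambda2[e]_u$. Direct
integration shows that the right side $g(t)$ of \eqref{fine} satisfies
\[
g(t)\ge K\ee^{-\lambda t}\|e(0)\|
+\frac\lambda2\int_0^t\ee^{-\lambda(t-u)}g(u)\,du+\frac{K\sigma}{\sqrt{2\lambda}} .
\]
Subtract this from \eqref{key}. The function $w(t)=\max\{[e]_t-g(t),0\}$,
which is bounded by Theorem~\ref{main}(a), satisfies
$w(t)\le\frac\lambda2\int_0^tw(u)\,du$. It vanishes by Gronwall's
inequality, which proves \eqref{fine}.

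If $K\|e(0)\|\le r/4$ and $\tau_r\le T$, then \eqref{voc} gives
$r\le\|e(\tau_r)\|\le r/4+r/2+\|Z(\tau_r)\|$. Integration by parts gives
$Z(t)=U(t)+\int_0^t\hat A\Phi(t-u)U(u)\,du$, so
$\sup_{t\le T}\|U(t)\|\ge r/(4K_1)$. Since $U$ is a martingale with
$E\|U(T)\|^2\le\sigma^2T$, Doob's maximal inequality gives the stated bound.
\end{proof}

\section{Sensor deployments that lose the target}\label{deploy}

In this section we show that $\tau_\delta$ cannot be replaced by $\infty$ in
Theorem~\ref{main}(a). The mechanism is a known one: bounded feedback cannot
hold an exponentially unstable mode \citep[see, e.g.,][]{sussmann}. Take
$m=n$ and
\begin{equation}\label{data}
\Gamma=\tfrac18I,\quad D=F=I,\quad G=\tfrac14I,\quad \varpi=2,\quad
\alpha=3,\quad P_1=I,\quad P_\zeta=64I .
\end{equation}
Let $\Psi=\psi^2I$ and $\Omega=\omega^2I$, with arbitrary $\psi>0$ and
$\omega\ge0$. We consider two deployments.
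\begin{enumerate}
\item[(i)] $n=1$, $N=2$ and $\phi_i=\cos(x-s_i)$, with $s_2=s_1+\pi/2$. The
sensors either rest ($s_1=0$) or travel with the target ($s_1=x$).
\item[(ii)] $n=2$, $N=3$ and $\phi_i=\|x-s_i\|$, with $s_i=\hat x-q_i$ for
fixed unit vectors satisfying $q_1+q_2+q_3=0$. The sensors form an
equilateral triangle centered at the estimate.
\end{enumerate}
In (i) the measurement function is smooth and the sensor paths are
continuously differentiable. Deployment (ii) idealizes the triangular
formation of \citet{hu10}; its sensor paths are continuously differentiable
when $\omega=0$. In both cases the closed loop has globally Lipschitz
coefficients, and hence a unique solution for all time.

\begin{prop}\label{counter}
With the data \eqref{data}, both deployments satisfy
Assumptions~\ref{obs}--\ref{jac}. Yet for every initial state, including
those with $e(0)=0$, there is $p_0>0$ such that
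\[
E\|e(t)\|^2\ge p_0\,\ee^{t/4}\qquad\text{for all }t\ge1 .
\]
\end{prop}

\begin{proof}
Assumption~\ref{gain} holds with $S=-\frac18I$, $Q_\zeta=16I$ and
$Q_1=\frac12I$. Put
\[
\eta=J^{-1}C^T\bigl(\phi(x,s)-\phi(\hat x,s)\bigr).
\]
In (i), $\phi=\col(\cos(x-s_1),\sin(x-s_1))$. Hence $J=1$,
$\|\Delta\|\le\frac12|e_x|^2$ and $\eta=\sin e_x$. In (ii),
$J=\sum_iq_iq_i^T=\frac32I$ and
\[
0\le\Delta_i=\|q_i+e_x\|-1-q_i^Te_x\le\tfrac12\|e_x\|^2 ,
\]
by the Cauchy--Schwarz inequality and $y\le(1+y^2)/2$. Since the $q_i$ sum
to zero,
\[
\eta=\tfrac23\sum_iq_i\bigl(\|q_i+e_x\|-\|e_x\|\bigr).
\]
So in both cases Assumptions~\ref{taylor} and~\ref{jac} hold, $J$ is
constant, and $\|\eta\|\le2$. Assumption~\ref{obs} holds because $D=I$ and
$C$ has full column rank: a double integrator whose position is measured is
observable and has no transmission zeros.

The last block of \eqref{err} is
$de_\zeta=(\frac18e_\zeta-M_3\eta)\,dt+dU_\zeta$. The continuous martingale
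$U_\zeta$ has the deterministic covariation
$(\psi^2I+\omega^2M_3J^{-1}M_3^T)\,t$, so by L\'evy's characterization it is
a Brownian motion with this covariance. For $t\ge1$, each coordinate of
$\xi(t)=\int_0^t\ee^{-u/8}dU_\zeta(u)$ is therefore a centered Gaussian
variable of variance at least $\psi^2/2$. Moreover,
\[
\bigl\|\ee^{-t/8}e_\zeta(t)-\xi(t)\bigr\|
=\Bigl\|e_\zeta(0)-\int_0^t\ee^{-u/8}M_3\eta\,du\Bigr\|
\le\beta:=\|e_\zeta(0)\|+16\|M_3\| .
\]
Thus $\|e_\zeta(t)\|\ge\ee^{t/8}$ whenever $\|\xi(t)\|\ge\beta+1$, and the
claim follows with $p_0=\inf_{t\ge1}\Pr(\|\xi(t)\|\ge\beta+1)>0$.
\end{proof}

\begin{rem}
In (i) the filter is a phase-locked loop, for which loss of lock under noise
is classical \citep{viterbi}. Without noise, $e\equiv\col(2\pi k,0,0)$
solves its error equation for every integer $k$ and every admissible design.
So even when $\Gamma$ is Hurwitz, Assumptions~\ref{obs}--\ref{jac} cannot
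give tracking with constants independent of the initial state.
\end{rem}

\section{Conclusion}

The error of the filter of Hu and Hu is the state of a stable linear system
driven by the Taylor remainder and by noise of bounded intensity. Under
their hypotheses, the resulting estimate \eqref{key} gives tracking up to
the exit from the linearization region. It gives tracking for all time when
the remainder is bounded in mean square. Some such restriction is
unavoidable, since the original hypotheses allow the error to grow
exponentially. We leave open for which target models a formation control
based only on the measurements can enforce both Assumption~\ref{jac} and the
condition of Theorem~\ref{main}(c).

\end{document}
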